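# Knowledge Distillation Beyond Cross-Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A student distilled with $B$-fold cross-fitting and orthogonal loss correction has squared error of order at most $\delta_{n/B}^2+r_{n-n/B}^4$ (Dao et al., 2021). Here $\delta_m$ is the student's critical radius and $r_m$ is the teacher's error at sample size $m$. We determine how close both sample sizes can be brought to $n$. If the teacher is only ever trained on real data points, then no procedure can guarantee squared error of smaller order than $r_{n-1}^2$, even with access to the teachers fitted on all $2^n$ subsets. Synthetic labels remove this barrier. One round of self-distillation attains $\delta_n^2+r_{n-1}^4$ for convex student classes and arbitrary teacher algorithms. For linear students, leave-one-out training with $O(\sqrt n)$ randomized labels is enough. Finally, $n-1$ cannot be replaced by $n$: we construct a teacher with $r_n=0$ that no algorithm can distill from $n$ points.

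## 1 Introduction

Knowledge distillation (KD) compresses an accurate teacher by fitting a small student to its class probabilities. Dao et al. (2021) analyzed KD as semiparametric inference, with the Bayes probabilities as nuisance, and proposed two enhancements. Loss correction reduces the teacher's contribution to the student's squared error from $r^2$ to $r^4$. Cross-fitting makes this guarantee hold for teachers of any complexity.

Their bound, $\delta_{n/B}^2+r_{n-n/B}^4$, charges both models for the data partition. With few folds the teacher loses training data, and with many folds the student's complexity is measured on one small fold. This costs only a constant when the teacher's learning curve is gentle. It can cost far more when the teacher needs nearly all of its data, and the framework assumes nothing about learning curves.

We ask whether this tradeoff is necessary. For the constant students used in the examples of Dao et al., the minimax squared error is as follows.

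| Teacher guarantee | The teacher may be trained on | Minimax squared error |
|---|---|---|
| $r_{n-1}\le r$ | real data points only | $\Theta(1/n+r^2)$ |
| $r_{n-1}\le r$ | anything | $\Theta(1/n+r^4)$ |
| $r_{n}\le r$ | anything | $\Theta(1)$ |

At $r=n^{-1/4}$, the first two rates are $n^{-1/2}$ and $n^{-1}$. Thus every method that only partitions or resamples the data is polynomially suboptimal.

In Sec. 3, we find the exact price of $B$ folds and prove the lower bound in the first row. In Sec. 4, we attain the second row for much richer student classes and prove the third. The key step shows that retraining a teacher on labels sampled from its own predictions makes its overfitting a second-order effect. This partly answers the question of Dao et al. of whether semiparametric inference can account for self-distillation (Furlanello et al., 2018) and noisy student training (Xie et al., 2020).

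**Related work.** Cross-fitted orthogonal learning is developed by Chernozhukov et al. (2018) and Foster & Syrgkanis (2023). The guarantees we know that avoid its tradeoff restrict the nuisance learner through complexity or stability conditions (Chen et al., 2022; Velez, 2024). We impose neither.

Structure-agnostic lower bounds show that second-order error is unavoidable given a fixed nuisance estimate (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). The $r^4$ lower bound in the table is their argument. Gu (2026) obtains optimal rates from approximation and stochastic error budgets for a black-box class. These works do not study how many points must be withheld from the learner. Recent KD theory addresses teacher bias (Yamamoto & Wainwright, 2026) and optimization (Xie et al., 2026).

The closest lower bound is due to Nachum et al. (2025), who construct learners for which $B$-fold cross-validation estimates risk with squared error $\Omega(B/n)$. Teachers that react to a parity or an oscillating function of the labels are in the spirit of their examples and those of Kearns & Ron (1999). Our Thm. 1 is an analogue for corrected losses, whereas Thm. 2 applies to every estimator built from resampled fits.

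Our other proofs also borrow several ideas:

- Russo & Zou (2016) and Xu & Raginsky (2017) control data reuse through information.
- Wainwright (2025) refits a black box on synthetic responses to bound its risk.
- Axelrod et al. (2020) show that a few synthetic points can be undetectable.
- Noise limits total influence (O'Donnell, 2014), much as bagging confers stability (Soloff et al., 2024).
- App. E uses double centering as in Chen et al. (2022), and App. F uses the secret sharing of Shamir (1979).

## 2 Knowledge Distillation Background

We observe an i.i.d. sample $S=(X_i,Y_i)_{i=1}^n$, with $n\ge2$, one-hot labels in $k$ classes, and Bayes probabilities $p_0(x)=\mathbb E[Y\mid X=x]$. As in the examples of Dao et al., all true and predicted probability vectors have entries at least $\epsilon>0$. We call the set of such vectors $\Delta_\epsilon$. All our lower bounds use $k=2$ and $\epsilon=1/4$.

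Products, quotients and logarithms of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. We write
$$\|f\|_s=(\mathbb E|f(X)|^s)^{1/s},\qquad \|v\|_{n,s}=\Big(\frac1n\sum_i|v_i|^s\Big)^{1/s},\qquad \langle u,v\rangle_n=\frac1n\sum_i\langle u_i,v_i\rangle,$$
identifying a function with its values at the inputs. Let $p_i=p_0(X_i)$ and $\xi_i=Y_i-p_i$. We assume that minimizers exist and suprema are measurable.

**Teachers.** A teacher is an algorithm $A$ that maps any finite labeled sample to a function $\mathcal X\to\Delta_\epsilon$. We take $A$ to be deterministic, since one may condition on its random seed. For an i.i.d. sample $S_m$ of size $m$ and a fresh input $X$, its learning curve is
$$r_{m,s}=\big(\mathbb E|A(S_m)(X)-p_0(X)|^s\big)^{1/s},\qquad r_m=r_{m,4}.$$

**Students.** We use the squared error logit loss, so the target in a student class $\mathcal F$ is
$$f_0=\arg\min_{f\in\mathcal F}\|f-\log p_0\|_2^2.$$
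For *constant students*, $f_0=\mathbb E\log p_0(X)$.

Given teacher probabilities $q_1,\dots,q_n$ and a *label rule* $\psi$, the student is the least squares fit over $\mathcal F$ to the labels $\psi(q_i,Y_i)$. In $B$-fold cross-fitting, the sample is split into $B\geq 2$ equal folds, and $q_i$ comes from the teacher trained outside the fold of $i$.

**Loss correction.** Vanilla KD uses $\psi(q,y)=\log q$. The orthogonal correction uses
$$\psi^\star(q,y)=\log q+(y-q)/q.$$
By Taylor's theorem, for $p,q\in\Delta_\epsilon$,
$$\psi^\star(q,y)=\psi^\star(p,y)+(y-p)h+b,\qquad h=\frac1q-\frac1p,\quad |h|\le\frac{|q-p|}{\epsilon^2},\quad |b|\le\frac{|q-p|^2}{2\epsilon^2}.\tag{1}$$
We call $(y-p)h$ the *leakage*. It has first-order size, and it is harmless only if it averages out across the sample.

## 3 The Limits of Data Partitioning

Cross-fitting gives the leakage mean zero within each fold. It does not prevent different folds from leaking in the same direction. Our first result measures this effect for every label rule. This includes the rule used in the experiments of Dao et al., at any fixed value of its hyperparameter.

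**Theorem 1 (The price of $B$ folds).** *Let $X$ be uniform on $[d]\times[0,1]$ with $d\le n$, and let $\mathcal F$ consist of all functions of the first coordinate. Let $0<r\le1/12$. For every $B$ and every label rule $\psi$, there are a constant $p_0$ and a permutation-invariant teacher, whose class probabilities are always within $r$ of those of $p_0$, such that the cross-fitted student satisfies*
$$\mathbb E\|\hat f-f_0\|_{n,2}^2\ \ge\ c\,\min\Big\{r^2,\ \frac dn+r^4+r^2\,\frac{Bd}{n}\Big\}$$
*for a universal $c>0$. The better of the vanilla and orthogonal rules attains this rate over all such problems.*

Thm. 1, proved in App. A, shows that the term $\delta_{n/B}^2\asymp Bd/n$ can be reduced to $d/n+r^2Bd/n$ here, and no further. For example, take $d=\sqrt n$ and $r=n^{-1/8}$. Cross-fitting then guarantees the rate $d/n+r^4$ only if each fold contains $\Omega(n^{3/4})$ points.

One might hope to detect the leakage by comparing many fits, and then subtract it. Call a procedure a *resampling procedure* if its output is a possibly randomized function of $S$ and of the fitted functions $A(S')$, where $S'$ ranges over all finite sequences of points of $S$. This class contains cross-fitting with learned corrections, cross-validated tuning, bagging, and any targeted or higher-order update of such fits.

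**Theorem 2 (Resampling cannot give second-order error).** *Let $0<r\le1/12$, and consider constant students. There is a finite input space on which the following holds. For every resampling procedure, there are a distribution and a permutation-invariant teacher with $r_{n-1,8}\le r$ and $r_{n,8}\le r$ such that*
$$\mathbb P\big(|\hat f-f_0|\ge r/10\big)\ge1/5.$$

The proof is in App. B. A hidden sign determines whether all leave-one-out predictions move toward their held-out labels or away from them. Moving toward the labels in a noisier problem looks exactly like moving away from them in a cleaner one.

## 4 Enhancing Distillation with Synthetic Labels

Thm. 2 shows that the teacher must be trained on something other than real data points. We give two ways to do so, both of which alter only the labels.

### 4.1 Combating leakage with self-distillation

**Technical definitions.** As in Dao et al. (2021, Thm. 5), we assume convexity, boundedness and a norm ratio condition:

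> **(F)** $\mathcal F$ is convex, and each $f\in\mathcal F$ satisfies $\sup_x|f(x)|\le H$ and $\|f-f_0\|_4\le C_0\|f-f_0\|_2$.

For independent uniform $\sigma_i\in\{\pm1\}^k$, define the localized Rademacher complexity
$$\mathcal R(\delta)=\mathbb E\sup\{\langle\sigma,g\rangle_n:\ g\in\mathcal F-f_0,\ \|g\|_2\le\delta\}.$$
Let $\delta_n>0$ satisfy $\mathcal R(\delta_n)\le\delta_n^2$, and put $\delta_{n,\zeta}=\delta_n+\sqrt{\log(4/\zeta)/n}$ for $\zeta\in(0,1)$. In this subsection, $C$ depends only on $k,\epsilon,H,C_0$.

Let $X'_1,\dots,X'_n$ be either the training inputs or fresh unlabeled inputs, and write $p'_i=p_0(X_i')$. *Relabeled KD* has three steps:

1. From $S$ and $X'$, compute first-generation probabilities $\bar q_i\in\Delta_\epsilon$ at the points $X'_i$. Sample labels $\tilde Y_i\sim\bar q_i$ independently.
2. From $X$, $X'$ and $\tilde Y$ alone, compute second-generation probabilities $\tilde q_i\in\Delta_\epsilon$ at the points $X_i$.
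3. Fit the student to $\psi^\star(\tilde q_i,Y_i)$, using the real labels.

**Lemma 3 (Algorithm-agnostic analysis of relabeling).** *Assume (F). There is an event $\mathcal E$, determined by the inputs and of probability at least $1-\zeta$, such that every implementation of relabeled KD satisfies*
$$\mathbb E\big[\|\hat f-f_0\|_2^2\,\mathbf 1_{\mathcal E}\big]\le C\Big(\delta_{n,\zeta}^2+\mathbb E\|\bar q-p'\|_{n,2}^4+\mathbb E\|\tilde q-p\|_{n,4}^4\Big).$$
*For constant students, $\mathcal E$ is the whole sample space.*

Lemma 3, proved in App. C, lets the first teacher depend arbitrarily on the labels that the student uses. The reason is that, if this teacher has error $r$, the sampled labels carry only $O(nr^2)$ nats of information about the real ones. This limits the correlation between the second teacher's error and the label noise to $O(r)$. If that error also has size $r$, the leakage averages to $O(r^2)$.

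**Example.** Let $p_0\equiv(\frac12,\frac12)$, and let the teacher assign probability $\frac12+r$ to each observed training label. Used directly, its orthogonal labels have bias $-2r+O(r^2)$. After relabeling, the same teacher overfits $\tilde Y_i$ instead. Since $\tilde Y_i=Y_i$ with probability only $\frac12+r$, the bias falls to $O(r^2)$.

More generally, suppose that $A$ returns functions in a class $\mathcal P\ni p_0$. Suppose also that, given the inputs, $\mathbb E\|A(S)-q\|_{n,4}^4\le r^4$ whenever the labels are drawn from some $q\in\mathcal P$. Lemma 3 then gives the rate $\delta_{n,\zeta}^2+r^4$ with two trainings and no held-out data.

**Arbitrary teachers.** A general teacher may interpolate, or may fail to relearn its own predictions. We handle the first difficulty by leaving out one point, and the second by moving to nearby probabilities that the teacher can relearn. For a label vector $y$ and $q\in\Delta_\epsilon^n$, define
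$$T(y)_i=A\big((X_j,y_j)_{j\ne i}\big)(X_i),\qquad \rho(q)=\big(\mathbb E_{Y'\sim q}\|T(Y')-q\|_{n,4}^4\big)^{1/4},$$
where the inputs are fixed and the $Y_i'\sim q_i$ are independent. Both quantities can be computed by calling $A$. We run relabeled KD with $X'=X$ and
$$\bar q\in\arg\min_{q\in\Delta_\epsilon^n}\big\{\|T(Y)-q\|_{n,4}+\rho(q)\big\},\qquad \tilde q=T(\tilde Y).\tag{2}$$

**Theorem 4 (Relabeled KD analysis).** *Assume (F), and let $\mathcal E$ be as in Lemma 3. For every teacher, procedure (2) satisfies*
$$\mathbb E\big[\|\hat f-f_0\|_2^2\,\mathbf 1_{\mathcal E}\big]\le C\big(\delta_{n,\zeta}^2+r_{n-1}^4\big).$$

The proof is in App. D. The bound combines the student's term for the full sample with the teacher's term for $B=n$. The procedure needs no knowledge of $r_{n-1}$ or $\delta_n$. However, computing (2) can require exponentially many calls to the teacher.

### 4.2 Combating leakage with label noise

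For linear students, the cost of ordinary leave-one-out training suffices. Let $\mathcal F$ consist of all functions whose $k$ coordinates lie in a given $d$-dimensional linear space. Let $\Pi\in\mathbb R^{n\times n}$ be the least squares hat matrix of that space. *Noisy leave-one-out KD* proceeds as follows:

1. For each $i$, make a copy of $S$ without point $i$.
2. In that copy, replace each label $Y_j$ by a uniformly random class with probability
$$\eta_{ij}=\epsilon\,|\Pi_{ij}|/\sqrt{\Pi_{ii}}\qquad(\eta_{ij}=0\text{ if }\Pi_{ii}=0),$$
independently over all $i$ and $j$. Train the teacher on the copy, and let $q_i$ be its prediction at $X_i$.
3. Fit the student to $\psi^\star(q_i,Y_i)$.

Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we have $\sum_j\eta_{ij}^2\le\epsilon^2$. Each teacher therefore sees at most $\epsilon\sqrt n$ randomized labels on average.

**Theorem 5 (Noisy leave-one-out analysis).** *Let $\hat f_{\rm or}$ be the oracle student fitted to $\psi^\star(p_i,Y_i)$. For every teacher and every $s>4$,*
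$$\mathbb E\|\hat f-\hat f_{\rm or}\|_{n,2}^2\le C\Big(r_{n-1,s}^4+r_{n-1,s}^2\sqrt{d/n}\Big)\le 2C\Big(r_{n-1,s}^4+\frac dn\Big),$$
*where $C$ depends only on $k,\epsilon,s$.*

Thm. 5, proved in App. E, needs no condition on the design. The noise is too weak for any teacher to detect reliably, so it preserves accuracy. It is also strong enough to disrupt coordination between the points that the student averages together.

On the problems of Thm. 1, the resulting error is $O(d/n+r^4)$. Without the noise, the worst-case error of leave-one-out is of order $r^2$.

### 4.3 The need for one held-out input

Both enhancements train the teacher on $n-1$ points. Dao et al. (2021, Prop. 3) showed that vanilla KD can fail when a teacher that generalizes well is trained on all $n$. With only a guarantee at size $n$, every procedure can fail.

**Proposition 6 (A perfect teacher that cannot be distilled).** *For every $n$, there are a teacher $A$ and a family of distributions, each with $r_n=0$, for which the following holds. Every estimator of the constant student $f_0$ from $S$, even one that knows $A$ and the family, satisfies*
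$$\mathbb P\big(|\hat f-f_0|\ge1/15\big)\ge1/3$$
*for some member of the family.*

A single extra *unlabeled* input removes this obstruction. Give it a uniformly random label, and apply Thm. 4 at sample size $n+1$. The augmented sample has density at most $1/(k\epsilon)$ with respect to a real one, so the bound becomes $O(\delta_{n+1,\zeta}^2+r_n^4)$.

**Corollary 7 (Minimax rates).** *Let $\mathcal X=\mathbb R^2$, $k=2$, $\epsilon=1/4$ and $0<r\le1/12$, and consider constant students. Take the worst case of $\mathbb E|\hat f-f_0|^2$ over all teachers and distributions satisfying the stated guarantee. Its infimum is*

- *$\Theta(1/n+r^2)$ over resampling procedures, given $r_{n-1}\le r$;*
- *$\Theta(1/n+r^4)$ over all procedures, given $r_{n-1}\le r$;*
- *$\Theta(1)$ over all procedures, given $r_n\le r$.*

Both results are proved in App. F.

## 5 Conclusion

The cross-fitted guarantee $\delta_{n/B}^2+r_{n-n/B}^4$ can be improved to $\delta_n^2+r_{n-1}^4$. The improvement requires training the teacher on synthetic data, and the last held-out input cannot be recovered.

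These are worst-case statements at a fixed probability floor $\epsilon$, and the teachers in our lower bounds are deliberately unstable. When halving the sample changes $r_m$ and $\delta_m$ by only a constant factor, two-fold cross-fitting already attains our rate. Lemma 3 explains why a self-distilled teacher can be safer to reuse, but not why it might be more accurate.

Two questions remain open. Can polynomially many teacher calls attain Thm. 4 for every class satisfying (F)? And what is the best resampling procedure when the teacher can spare more than one point?

## A Proof of Thm. 1: The price of $B$ folds

We work with the first class only, so probabilities are scalars and $Y_i\in\{0,1\}$. Define
$$\gamma(q)=\psi(q,1)-\psi(q,0),\qquad \mu(q,p)=\psi(q,0)+p\gamma(q).$$
Then $\psi(q,y)=\mu(q,p)+\gamma(q)(y-p)$.

Let $\Delta^2$ be the supremum of the risk over the admissible problems that treat the $d$ cells symmetrically. If $\Delta>r/20$ the lower bound holds, so assume $\Delta\le r/20$.

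Fix a cell. Let $N$ be its number of sample points, $\Sigma$ the sum of their $\xi_i$, and $\Sigma_t$ the part of that sum from fold $t$. The student's value $\hat a$ on the cell is the average of its labels $\psi(q_i,Y_i)$. Define the seminorm
$$[W]^2=\frac dn\,\mathbb E\big[N|W|^2\big],$$
with $0/0=0$. Then $[1]=1$, and by symmetry the risk at $p_0\equiv p$ is $[\hat a-\log p]^2$.

**Constant teachers.** Let the teacher always output $q$, where $p,q\in[\frac14,\frac34]$ and $|p-q|\le r$. Then $\hat a=\mu(q,p)+\gamma(q)\Sigma/N$. Since $\mathbb E[\Sigma\mid N]=0$,
$$|\mu(q,p)-\log p|\le\Delta,\qquad |\gamma(q)|\,[\Sigma/N]\le\Delta.\tag{3}$$

Take $q\in[\frac13,\frac23]$ and $p\in\{q-r,q,q+r\}$. As $\mu$ is affine in $p$, a second difference gives $4\Delta\ge-\log(1-r^2/q^2)\ge r^2$. A first difference gives
$$\frac1{q+r}-\frac1{20}\le\gamma(q)\le\frac1{q-r}+\frac1{20}.$$
Hence $\gamma(\frac13)\ge2$ and $\gamma(\frac13)-\gamma(\frac23)\ge\frac12$. Since $[\Sigma/N]^2=\frac dn\,p(1-p)\,\mathbb P(N>0)$ and $\mathbb P(N>0)\ge\frac12$, (3) also yields $\Delta^2\ge cd/n$.

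Divide $[\frac13,\frac23]$ into $\lceil1/(3r)\rceil\le1/(2r)$ equal intervals. The endpoints $q,q'$ of one of them satisfy
$$|q-q'|\le r,\qquad |\gamma(q)-\gamma(q')|\ge r.$$

**Oscillating teachers.** Let $p_0\equiv q$, $v=q(1-q)n/(Bd)$, $\omega=(1+v)^{-1/2}$, and $\varphi\in\{0,\pi/2\}$. At the input $(j,u)$, the teacher computes the sum $z$ of $Y_i-q$ over its training points in cell $j$. It outputs $q'$ if $u\le\frac12(1+\sin(\omega z+\varphi))$, and $q$ otherwise.

Condition on all labels and cell memberships, and average over the second input coordinates. The conditional mean of $\hat a-\log q$ is
$$\beta+\frac{\gamma(q)+\gamma(q')}2\,\frac\Sigma N+\frac{\gamma(q')-\gamma(q)}2\,\frac{V_\varphi}N,\qquad V_\varphi=\sum_t\Sigma_t\sin\big(\omega(\Sigma-\Sigma_t)+\varphi\big).$$
Here $\beta$ is a convex combination of $\mu(q,q)-\log q$ and $\mu(q',q)-\log q$. Jensen's inequality and (3) give $\frac r2[V_\varphi/N]\le3\Delta$.

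Put $Z=\sum_t\Sigma_te^{-\mathrm i\omega\Sigma_t}$. Then $V_0^2+V_{\pi/2}^2=|Z|^2$, so
$$[Z/N]^2\le72\Delta^2/r^2.$$

Each $\Sigma_t$ is a sum of independent centered variables bounded by one, with total variance $v$. Thus $\mathbb E\Sigma_t^4\le3v^2+v$. Using $x\sin(\omega x)\ge\omega x^2-\omega^3x^4/6$,
$$\mathbb E|Z|\ge\sum_t\mathbb E[\Sigma_t\sin(\omega\Sigma_t)]\ge B\omega v\Big(1-\frac{3v+1}{6(1+v)}\Big)\ge\frac{B\omega v}2.$$
By Cauchy–Schwarz and $\mathbb EN=n/d$, we get $[Z/N]\ge\frac dn\mathbb E|Z|\ge\omega/9$. Since $\omega^2\ge\frac12\min\{1,Bd/n\}$, it follows that $\Delta^2\ge cr^2\min\{1,Bd/n\}$. Together, the three bounds on $\Delta$ prove the lower bound.

**Upper bound.** The vanilla rule has error $O(r^2)$. For the orthogonal rule, (1) gives $\hat f-f_0=\Pi(\xi/p+\xi h+b)$ at the inputs, where $\Pi$ is the hat matrix. The first and third terms contribute $O(d/n+r^4)$.

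Let $w_t$ be the vector $\xi h$ with the entries outside fold $t$ set to zero. Given the inputs and the out-of-fold labels, its entries are independent and centered. Therefore
$$\mathbb E|\Pi(\xi h)|^2\le B\sum_t\mathbb E|\Pi w_t|^2\le CBr^2\,\mathbb E\operatorname{tr}\Pi\le CBr^2d.$$
Dividing by $n$ completes the proof. ∎

## B Proof of Thm. 2: Resampling cannot give second-order error

Write labels as $y\in\{\pm1\}$, and describe a probability vector by its entry for $y=1$.

**A one-parameter family.** Let $y$ be uniform, let $\Lambda$ be an independent variable with density $\frac12e^{-|t|}$, and let $W=\alpha y+\Lambda$. Denote the law of $W$ by $\nu_\alpha$. With $c_\alpha(w)=\max\{-\alpha,\min\{w,\alpha\}\}$,
$$P_\alpha(w):=\mathbb P(y=1\mid W=w)=\frac{e^{c_\alpha(w)}}{2\cosh c_\alpha(w)}.$$
By symmetry $\mathbb Ec_\alpha(W)=0$. Also $\mathbb P(|W|\le t)=e^{-\alpha}\sinh t\le\frac12$ for $0\le t\le\alpha$. Hence
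$$F(\alpha):=\mathbb E\log P_\alpha(W)=-\log2-\int_0^\alpha\tanh t\,\big(1-e^{-\alpha}\sinh t\big)\,dt,$$
and $F'(\alpha)\le-\frac12\tanh\alpha$.

For $\theta\in\{\pm1\}$, put $\alpha_\theta=\frac13-\theta r\in[\frac14,\frac5{12}]$. In this range $P_\alpha$ takes values in $[\frac14,\frac34]$, and
$$|F(\alpha_1)-F(\alpha_{-1})|\ge r\tanh\tfrac14>0.24\,r.\tag{4}$$

**A random problem.** Let $\mathcal X=[K]$. We will send $K\to\infty$ with $n$ and $r$ fixed. Put $\lambda=\frac12(\nu_{\alpha_1}+\nu_{\alpha_{-1}})$ and $m_\theta=d\nu_{\alpha_\theta}/d\lambda\in(0,2]$. Draw, independently,

- a uniform sign $\theta$;
- a value $W(x)\sim\lambda$ for each $x\in[K]$;
- a uniform sign $\chi(D)$ for each subset $D\subseteq[K]$.

With $\bar m=\frac1K\sum_xm_\theta(W(x))$, the data distribution is
$$\mathbb P(X=x)=\frac{m_\theta(W(x))}{K\bar m},\qquad p_0(x)=P_{\alpha_\theta}(W(x)).$$
By the law of large numbers, $\bar m\to1$ and $f_{0,1}\to F(\alpha_\theta)$ in probability.

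For a training sequence $S'$, let $D$ be its set of inputs and let $\tau$ be the product of the labels of its distinct points. The teacher is
$$A(S')(x)=\begin{cases}P_{1/3}\big(W(x)+r\,\tau\,\chi(D\cup\{x\})\big)&\text{if }|D|\ge n-1\text{ and }x\notin D,\\[2pt] 1/2&\text{otherwise.}\end{cases}$$

**The teacher is accurate.** The map $(w,\alpha)\mapsto P_\alpha(w)$ is $\frac12$-Lipschitz in the maximum norm. In the first case above, the Euclidean error is therefore at most $r/\sqrt2$.

For training sets of size $n-1$ or $n$, the second case requires a coincidence among the training and test inputs. If $\bar m\ge\frac12$, this has probability $O(n^2/K)$. So for large $K$, every realization with $\bar m\ge\frac12$ has $r_{n-1,8}\le r$ and $r_{n,8}\le r$.

**An idealized experiment.** Given $\theta$, draw $n$ distinct inputs uniformly. Draw i.i.d. pairs $(y_i,\Lambda_i)$ as above, and set $W(X_i)=\alpha_\theta y_i+\Lambda_i$. Draw $\chi$ and the remaining values of $W$ as before.

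On distinct inputs, the density of the real joint law of $(\theta,W,\chi,S)$ with respect to this one is
$$\frac{K(K-1)\cdots(K-n+1)}{K^n}\,\bar m^{-n}.$$
This tends to one in probability under the idealized law. The total variation distance between the two laws therefore tends to zero.

**What the procedure sees.** Work under the idealized law, and put
$$\pi=\chi(\{X_1,\dots,X_n\})\prod_jy_j.$$
A value $A(S')(x)$ available to a resampling procedure involves $W(X_i)$ or $\chi(\{X_1,\dots,X_n\})$ only if, for some $i$, the sequence $S'$ omits exactly point $i$ and $x=X_i$. That value is $P_{1/3}(W(X_i)+r\pi y_i)$. On the event $\pi=\theta$, it equals
$$P_{1/3}(y_i/3+\Lambda_i).$$

On this event, everything the procedure sees is therefore a fixed function of $(X_i,y_i,\Lambda_i)_{i\le n}$, the values of $W$ off the sample, and the other values of $\chi$. These variables are jointly independent of $(\theta,\pi)$, which is uniform on $\{\pm1\}^2$.

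Thus $\pi=\theta$ with probability $\frac12$, and conditionally on this, $\theta$ is uniform and independent of $\hat f$. By (4),
$$\mathbb P\big(|\hat f_1-F(\alpha_\theta)|\ge0.12\,r\big)\ge\tfrac14.$$

Under the real law, the event that $|\hat f-f_0|\ge r/10$ and $\bar m\ge\frac12$ consequently has probability at least $\frac14-o(1)$, uniformly over procedures. For large $K$, some realization of $(\theta,W,\chi)$ satisfies the theorem. ∎

## C Proof of Lemma 3: Algorithm-agnostic analysis of relabeling

We use three standard results.

- **Vector contraction** (Maurer, 2016). If the $\phi_i:\mathbb R^k\to\mathbb R$ are $L$-Lipschitz and the $\varepsilon_i$ are independent uniform signs, then
$$\mathbb E\sup_g\sum_i\varepsilon_i\phi_i(g(x_i))\le\sqrt2L\,\mathbb E\sup_g\sum_i\langle\sigma_i,g(x_i)\rangle.$$
- **Talagrand's inequality** (Bousquet, 2002). Let $Z$ be the supremum of $|(\mathbb E_n-\mathbb E)\phi|$ over functions bounded by $b$ with variance at most $a^2$, where $\mathbb E_n$ is the sample mean. With probability at least $1-e^{-t}$, we have $Z\le C(\mathbb EZ+a\sqrt{t/n}+bt/n)$ for a universal $C$.
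- **One-sided concentration** (Boucheron et al., 2013, Thm. 6.7). Let $U$ be a function of independent variables, and let $U_i$ be its infimum over the $i$th variable. If $\sum_i(U-U_i)^2\le v$, then $\mathbb P(U>\mathbb EU+t)\le e^{-t^2/(2v)}$.

**Localizing the student.** Let $\delta=K\delta_{n,\zeta}$ for a constant $K\ge1$, and let $\mathcal G=\{g\in\mathcal F-f_0:\|g\|_2\le\delta\}$. Convexity gives $\mathcal R(\delta)\le\delta\delta_n$.

Suppose that $\phi(z,\cdot)$ vanishes at zero and is $L$-Lipschitz on the ball of radius $2H$. Put
$$Z_\phi=\sup_{g\in\mathcal G}|(\mathbb E_n-\mathbb E)\phi(z,g(x))|.$$
Symmetrization, contraction and Talagrand's inequality give
$$Z_\phi\le C_HL\,\delta\,\delta_{n,\zeta},\tag{5}$$
both with probability at least $1-\zeta/2$ and in root mean square. The constant $C_H$ does not depend on $K$.

Let $\mathcal E$ be the event that (5) holds for $\phi=|v|^2$ and for the $4$-Lipschitz function $\phi=\min\{|v|^4/\delta^2,|v|\}$. For constant students both suprema vanish, so $\mathcal E$ always holds.

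Choose $K$ so that the first supremum is at most $\delta^2/2$ on $\mathcal E$. By (F), the second function has mean at most $C_0^4\delta^2$ for each $g\in\mathcal G$. Write $g^\flat=g\,\mathbf 1\{|g|\le\delta^{2/3}\}$. On $\mathcal E$, every $g\in\mathcal G$ then satisfies
$$\big|\|g\|_{n,2}^2-\|g\|_2^2\big|\le\frac{\delta^2}2,\qquad\|g^\flat\|_{n,4}\le C\delta,\qquad\|g-g^\flat\|_{n,1}\le C\delta^2.\tag{6}$$

**Reducing to the leakage.** Put $\hat g=\hat f-f_0$ and $u_i=\psi^\star(\tilde q_i,Y_i)-f_0(X_i)$. Optimality of $\hat f$ over the convex set $\mathcal F$ gives $\|\hat g\|_{n,2}^2\le\langle u,\hat g\rangle_n$. If $\|\hat g\|_2>\delta$, rescale $\hat g$ to norm $\delta$ and apply (6). In either case, on $\mathcal E$,
$$\|\hat g\|_2\le\delta+\frac2\delta\sup_{g\in\mathcal G}\langle u,g\rangle_n.$$

Now expand $u$ by (1). The function $\phi_0(z,v)=\langle\psi^\star(p_0(x),y)-f_0(x),v\rangle$ satisfies $\mathbb E\phi_0(z,g(x))\le0$, by optimality of $f_0$. For $q\in\Delta_\epsilon^n$, define
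$$U(q,Y)=\sup_{g\in\mathcal G}\big\langle\xi\,h(q),\,g^\flat\big\rangle_n,\qquad h(q)_i=1/q_i-1/p_i.$$
Using (1), (6) and the boundedness of $\xi h$, we obtain on $\mathcal E$
$$\|\hat g\|_2\le C\Big(\delta+\frac{Z_{\phi_0}}\delta+\|\tilde q-p\|_{n,4}^2+\frac{U(\tilde q,Y)}\delta\Big).\tag{7}$$
By (5), $\mathbb EZ_{\phi_0}^2\le C\delta^4$.

**Leakage of a fixed teacher.** Condition on $X$ and $X'$, with $\mathcal E$ holding, and fix $q$. Replacing $g^\flat$ by $g$ changes $U$ by at most $C\delta^2$. Symmetrization and contraction then give
$$\mathbb E_YU(q,Y)\le C(\hat{\mathcal R}+\delta^2),\qquad\hat{\mathcal R}=\mathbb E_\sigma\sup_{g\in\mathcal G}\langle\sigma,g\rangle_n.$$
Unconditionally, $\mathbb E\hat{\mathcal R}^2\le C\delta^4$, by Jensen's inequality and (5) applied to $\phi=\langle\sigma,v\rangle$.

Let $g^*$ attain the supremum defining $U$ in the closure of the set of arrays $g^\flat$. Changing $Y_i$ lowers $U$ by at most $\sqrt2\,|h(q)_i|\,|g_i^*|/n$. By Cauchy–Schwarz and (6), the squares of these changes sum to at most
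$$v(q):=C\delta^2\|q-p\|_{n,4}^2/n.$$
Define $D(q,Y)=(U-\mathbb E_YU)_+^2/v(q)$, with $D=0$ if $q=p$. One-sided concentration gives $\mathbb P(D>t)\le e^{-t/2}$. Hence
$$\mathbb E_Ye^{D(q,Y)/4}\le2\quad\text{for every fixed }q.\tag{8}$$

**Leakage of the second teacher.** Keep the same conditioning. Put $D=D(\tilde q,Y)$ and
$$\ell=\sum_i\log\frac{\langle\bar q_i,\tilde Y_i\rangle}{\langle p'_i,\tilde Y_i\rangle}.$$
Multiplying the joint law of $(Y,\tilde Y)$ by $e^{-\ell}$ produces the law under which $Y\sim p$ and $\tilde Y\sim p'$ are independent. Since $\tilde q$ is a function of $\tilde Y$, (8) yields
$$\mathbb Ee^{D/4-\ell}\le2.$$
Therefore $\mathbb E(D/4-\ell)_+^2\le4$, and so $\mathbb ED^2\le32(\mathbb E\ell^2+4)$.

Given $Y$, the summands of $\ell$ are independent. The $i$th has absolute value at most $|\bar q_i-p_i'|/\epsilon$. Its mean is a Kullback–Leibler divergence, which lies in $[0,|\bar q_i-p_i'|^2/\epsilon]$. With $\kappa=n\|\bar q-p'\|_{n,2}^2$, we get $\mathbb E[\ell^2\mid Y]\le(\kappa^2+\kappa)/\epsilon^2$. Consequently
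$$\mathbb ED^2/n^2\le C\big(n^{-2}+\mathbb E\|\bar q-p'\|_{n,2}^4\big).\tag{9}$$

**Combining the bounds.** By the definition of $D$ and the arithmetic-geometric mean inequality,
$$\frac{U(\tilde q,Y)^2}{\delta^2}\le C\Big(\frac{\hat{\mathcal R}^2}{\delta^2}+\delta^2+\|\tilde q-p\|_{n,4}^4+\frac{D^2}{n^2}\Big).$$
Square (7), insert this bound, and take expectations over $\mathcal E$. The claim follows from (9) and $n^{-2}\le\delta^2$. ∎

## D Proof of Thm. 4: Relabeled KD analysis

The objective in (2) is continuous on a compact set, so a minimizer exists. Let $e=\|T(Y)-p\|_{n,4}$. By the definition of $\rho$, we have $\mathbb E[e^4\mid X]=\rho(p)^4$. Each coordinate of $T(Y)$ is a prediction at a fresh input from $n-1$ i.i.d. points, so
$$\mathbb Ee^4=\mathbb E\rho(p)^4=r_{n-1}^4.$$

Since $p$ is feasible in (2),
$$\|\bar q-p\|_{n,4}+\rho(\bar q)\le e+\|T(Y)-\bar q\|_{n,4}+\rho(\bar q)\le2e+\rho(p).$$
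Given $S$, the labels $\tilde Y$ are drawn from $\bar q$. Minkowski's inequality thus gives
$$\big(\mathbb E[\|\tilde q-p\|_{n,4}^4\mid S]\big)^{1/4}\le\rho(\bar q)+\|\bar q-p\|_{n,4}\le2e+\rho(p).$$
Both $\mathbb E\|\bar q-p\|_{n,2}^4$ and $\mathbb E\|\tilde q-p\|_{n,4}^4$ are therefore at most $81\,r_{n-1}^4$. Apply Lemma 3. ∎

## E Proof of Thm. 5: Noisy leave-one-out analysis

Write $r=r_{n-1,s}$.

**The noise preserves accuracy.** Given the inputs, the labels shown to teacher $i$ are independent, with laws $p^{(i)}_j=(1-\eta_{ij})p_j+\eta_{ij}/k$. Their density with respect to real labels is
$$L=\prod_{j\ne i}(1+\eta_{ij}w_j),\qquad w_j=\frac1{k\langle p_j,y_j\rangle}-1.$$
Under the real law, $w_j$ is centered and lies in an interval of length at most $1/\epsilon$. Let $a=s/(s-4)$. Hoeffding's lemma and $\sum_j\eta_{ij}^2\le\epsilon^2$ give
$$\mathbb E[L^a\mid X]\le\prod_{j\ne i}\mathbb E[e^{a\eta_{ij}w_j}\mid X]\le e^{a^2/8}.$$
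By Hölder's inequality,
$$\mathbb E|q_i-p_i|^4\le e^{a/8}r^4.\tag{10}$$

Fix one class, so that $\xi_i,h_i,b_i$ in (1) are scalars. At the inputs, $\hat f-\hat f_{\rm or}=\Pi(\xi h+b)$. By (10), $\mathbb E|\Pi b|^2\le Cnr^4$. It remains to prove
$$\mathbb E|\Pi(\xi h)|^2\le Cr^2\sqrt{nd}.$$

**The noise limits influence.** Condition on the inputs. Let $\bar h_i=\mathbb E[h_i\mid Y]$, which does not depend on $Y_i$. Let $\mathbb E_j$ average over $Y_j$, and put $I_{ij}=\mathbb E(\bar h_i-\mathbb E_j\bar h_i)^2$. We claim that
$$\sum_{j\ne i}\eta_{ij}I_{ij}\le\mathbb Eh_i^2.\tag{11}$$

The map $h_i\mapsto\bar h_i$ is the tensor product of the operators
$$N_jw=(1-\eta_{ij})w+\eta_{ij}\,\mathbb E_{\rm unif}w,\qquad N_j:L^2(p_j^{(i)})\to L^2(p_j).$$
Each $N_j$ fixes constants and maps centered functions to centered functions. Since $p_j^{(i)}\ge(1-\eta_{ij})p_j$, every centered $w$ satisfies
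$$\|N_jw\|_{L^2(p_j)}^2=(1-\eta_{ij})^2\operatorname{Var}_{p_j}(w)\le(1-\eta_{ij})\|w\|^2_{L^2(p_j^{(i)})}.$$

Let $h_{i,J}$ and $\bar h_{i,J}$ be the components of the Hoeffding decompositions of $h_i$ and $\bar h_i$ under their respective product laws. Put $\eta_J=\sum_{j\in J}\eta_{ij}$. Tensorizing the last bound gives $\mathbb E\bar h_{i,J}^2\le e^{-\eta_J}\mathbb Eh_{i,J}^2$. Hence
$$\sum_{j\ne i}\eta_{ij}I_{ij}=\sum_J\eta_J\,\mathbb E\bar h_{i,J}^2\le\sum_J\eta_Je^{-\eta_J}\,\mathbb Eh_{i,J}^2\le\mathbb Eh_i^2,$$
which is (11).

**Influence controls leakage.** For $i\ne j$, teachers $i$ and $j$ use independent noise, so $\mathbb E[\xi_ih_i\xi_jh_j]=\mathbb E[\xi_i\xi_j\bar h_i\bar h_j]$. This equals
$$\mathbb E\big[\xi_i\xi_j(\bar h_i-\mathbb E_j\bar h_i)(\bar h_j-\mathbb E_i\bar h_j)\big].$$
Indeed, in each added term either $\xi_j$ is the only factor depending on $Y_j$, or $\xi_i$ is the only factor depending on $Y_i$. Its absolute value is therefore at most $(I_{ij}+I_{ji})/2$.

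Using the symmetry of $\Pi$, the definition of $\eta_{ij}$, and (11),
$$\mathbb E\big[|\Pi(\xi h)|^2\mid X\big]\le\sum_i\Pi_{ii}\,\mathbb E[h_i^2\mid X]+\sum_{i\ne j}|\Pi_{ij}|I_{ij}\le\frac2\epsilon\sum_i\sqrt{\Pi_{ii}}\;\mathbb E[h_i^2\mid X].$$
By Cauchy–Schwarz, $\operatorname{tr}\Pi\le d$ and (10), the expectation of the right side is at most $Cr^2\sqrt{nd}$. Sum over the classes and divide by $n$. ∎

## F Proofs of Prop. 6 and Cor. 7

**Proof of Prop. 6.** Fix a large integer $K$. Let an integer $\theta$ enumerate the pairs $(a,z)\in\{0,\frac14\}\times\{\pm1\}^K$. For $u\in(0,1]$, define the probability of the first class by
$$p^\theta(u)=\tfrac12+a\,z_{\lceil Ku\rceil}.$$
The family has one distribution for each $\theta$ and each real polynomial $Q$ of degree less than $n$. With $U$ uniform on $(0,1]$, it is given by
$$X=\big(U,\ \theta U^n+Q(U)\big),\qquad Y\sim p^\theta(U).$$

Given $n$ training inputs and a query $x=(u,v)$, the teacher interpolates these $n+1$ points by a polynomial of degree at most $n$. If the coefficient of degree $n$ is a valid index $\theta$, it outputs $p^\theta(u)$. In all other cases it outputs $\frac12$. The $n+1$ first coordinates are almost surely distinct, so $r_n=0$ throughout the family.

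Since this teacher is fixed, any procedure that uses it is a possibly randomized function of $S$. Draw $\theta$ uniformly, and draw the coefficients of $Q$ independently from $N(0,\tau^2)$.

Given distinct $U_1,\dots,U_n$, the vector $(Q(U_i))_i$ is $\tau$ times a nondegenerate Gaussian vector. As $\tau\to\infty$, shifting it by $\theta(U_i^n)_i$ changes its law by a vanishing amount in total variation. There are finitely many $\theta$. By dominated convergence, we may therefore treat the second coordinates as independent of $(\theta,Y)$ given $(U_i)_i$, at an arbitrarily small cost in probability.

With probability at least $1-n^2/K$, the indices $\lceil KU_i\rceil$ are distinct. The labels are then independent fair coins for either value of $a$. Taking first $K$ and then $\tau$ large makes the laws of $S$ given $a=0$ and given $a=\frac14$ arbitrarily close.

Meanwhile, $f_{0,1}\to\frac12\log(\frac14-a^2)$ in probability as $K\to\infty$. The two limits differ by $\frac12\log\frac43>\frac2{15}$. Every estimator thus errs by at least $\frac1{15}$ with average probability at least $\frac12-o(1)$, and hence with probability at least $\frac13$ on some member of the family. ∎

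**Proof of Cor. 7.** All the input spaces used below embed in $\mathbb R^2$.

*The $1/n$ lower bound.* Take two inputs with first-class probabilities $\frac14$ and $\frac34$, and a teacher that always returns these values. Let the first input have mass $\frac12\pm c/\sqrt n$. For a small constant $c$, the two sample laws are within total variation $\frac12$, while their targets differ by order $n^{-1/2}$.

*The $r^4$ lower bound.* Repeat the proof of Prop. 6 with $X=U$, with $a\in\{0,r/2\}$, and with the constant teacher $\frac12$. This teacher has error at most $r$ at every sample size. The limiting targets differ by $-\frac12\log(1-r^2)\ge r^2/2$.

*The first claim.* Thm. 2 gives the lower bound of order $r^2$. For the upper bound, average the vanilla leave-one-out labels $\log T(Y)_i$. This average differs from $\frac1n\sum_i\log p_i$ by at most $r_{n-1}/\epsilon$ in root mean square. The latter has mean $f_0$ and variance $O(1/n)$.

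*The second claim.* The constants in $[\log\epsilon,0]^k$ satisfy (F) with $C_0=1$ and $\delta_n=\sqrt{k/n}$. Thm. 4 with $\zeta=\frac12$ gives the upper bound, since $\mathcal E$ always holds for this class.

*The third claim.* Prop. 6 gives the lower bound, and the target is bounded. ∎
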